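# NON-LOCAL FILTERING WITH ORACLE ACCURACY IN SUBQUADRATIC TIME: ANY BOUNDED IMAGE, LARGE PATCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-local means (NLM) raises two questions: which weights to use, and how to find them without comparing all pairs of patches. We answer both for large patches. Take any bounded image with $n$ pixels, observed in white Gaussian noise of fixed, known variance. We give a randomized algorithm that competes with every patchwise non-local filter whose patches have at least $K\log n$ pixels and whose weights have bounded $\ell^1$ norm. With high probability, its mean squared error exceeds theirs by at most a prescribed $\varepsilon$, even if their weights are chosen from the clean image. It takes $O(n^{2\omega/3+\delta})$ operations for any fixed $\delta>0$, where $\omega$ is the matrix multiplication exponent and $2\omega/3<1.582$. The exponent does not depend on the image, the noise level or $\varepsilon$, although $K$ and the hidden constant depend on the fixed parameters and are very large. Random columns remove from each patch what it shares with many others, and fast matrix multiplication finds the rare similarities that remain. With a second stage, the algorithm is nearly Bayes optimal on collages of large repeated tiles of a stationary texture. Any exponent that achieves our guarantee is also an exponent for the light bulb problem.

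***Index Terms***— Non-local means, random sampling, oracle inequality, fast matrix multiplication, image denoising

## 1. INTRODUCTION

NLM [1] estimates an image $f$ from a noisy copy $g$ by averaging pixels whose surrounding patches look alike. If $p_i$ denotes the noisy patch at pixel $i$, the estimate is

$$D^{-1}Wg,\qquad W_{ij}=e^{-\|p_i-p_j\|^2/h^2},\qquad D=\mathrm{diag}\{W\mathbf 1\}.\tag{1}$$

Chan, Zickler and Lu [2] made two observations about this filter. First, $k$ random columns of $W$ often suffice, which lowers the number of patch comparisons from $n^2$ to $nk$. Second, the weights can be improved: normalizing the columns before the rows often lowers the error (see also [3, 4]).

Both observations have limits. If a patch has just one twin in the image, sampling needs $k=\Omega(n)$ columns to see it. Column normalization is one reweighting among many, and we would like to do as well as the best one.

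In this paper, we show that for patches of logarithmic size the best weights can be matched in subquadratic time. The idea is to use the random columns differently. If a patch is correlated with many others, a small sample contains one of them, and we project it out. After a bounded number of such steps, the residual is nearly orthogonal to almost every patch. The exceptions are now rare enough to be found, for all residuals at once, by matrix multiplication.

### 1.1. Related Work

Most fast non-local methods approximate a prescribed filter. Sampling methods [2, 5] do so when the weights are spread over many columns. Hashing-based kernel density estimation [6] approximates (1) in about $n^{1.173}$ time. That is faster than our algorithm, but it inherits the error of (1), which cannot give appreciable weight to a lone twin when patches are large (Section 4.2).

Other methods search for nearest patches. Among random vectors, hashing finds a pair with correlation $\varrho$ in time about $n^{2/(1+\varrho)}$ [7]. For arbitrary vectors, $(1+\epsilon)$-approximate neighbors can be found in time $n^{2-\tilde\Omega(\epsilon^{1/3})}$ [8]. Heavy noise forces $\varrho$ and $\epsilon$ to be small, so both exponents approach 2. For the second problem this is unavoidable under the strong exponential time hypothesis [9].

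An exponent independent of $\varrho$ was found by Valiant [10] and lowered to $2\omega/3$ by Karppa, Kaski and Kohonen [11] (see also [12]). These are the closest earlier algorithms. They require almost all pairs to be nearly uncorrelated, which image patches need not be. Lemma 1 below adapts their method and decodes indices in the manner of [13]. The observation that abundant correlations can be found by sampling also appears in [10], and gap versions of inner product search are studied in [14].

Our outer loop is orthogonal matching pursuit, whose guarantees against $\ell^1$ balls are classical [15]. Weak correlation finders have been boosted in [16], and greedy methods have been accelerated by hashing in [17]. In denoising, oracle inequalities for NLM appear in [18, 19], risk-optimized combinations of patches in [20], and universality against sliding-window rules in [21]. We know of no earlier subquadratic algorithm that competes with arbitrary non-local weights at an exponent independent of the noise level.

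### 1.2. Outline and Main Contributions

Section 2 presents the algorithm. For bounded images, Gaussian noise of fixed known variance, and patches of at least $K\log n$ pixels, we make three contributions.

1. *An oracle inequality in subquadratic time.* Theorem 1 shows that every patch is estimated, up to $\varepsilon$, as well as by the best $\ell^1$-bounded combination of all noisy patches. The exponent $2\omega/3$ is below $1.582$ by [22], and is at most $3/2$ given the bound $\omega\le 9/4$ of the recent preprint [23]. A version with $k$ columns costs about $k^{2\omega/3-1}$ per pixel and competes with weights that are spread out.

2. *Nonlinear block matching.* Theorem 2 extends the guarantee to Lipschitz local rules applied to a bounded number of oracle-matched near-copies. This gives near Bayes optimality for collages of large texture tiles with an arbitrary, unknown pattern of repeats.

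3. *Limits.* The logarithmic patch size is necessary. By Theorem 3, a near-linear algorithm with our guarantee would solve the light bulb problem in near-linear time.

## 2. THE PROPOSED ALGORITHM

The pixels form a periodic $L\times L$ grid, with $n=L^2$ large. We observe $g=f+z$, where $f\in[-1,1]^n$ is arbitrary and the $z_i$ are independent $N(0,\sigma^2)$.

Let $\square=\{0,\dots,w-1\}^2$, with $w\le L$ and $q=w^2$. The restrictions of $g$, $f$ and $z$ to $j+\square$ are denoted by $p_j$, $\theta_j$ and $\zeta_j$, so that $p_j=\theta_j+\zeta_j$. We use the normalizations

$$\langle u,x\rangle=\frac1q\sum_{a\in\square}u_ax_a,\qquad \|x\|^2=\langle x,x\rangle,\qquad \mathrm{MSE}(y)=\frac1n\sum_i(y_i-f_i)^2,$$

and we put $G=\sqrt{2+\sigma^2}$. Costs count arithmetic operations and comparisons. The notation $\tilde O$ hides powers of $\log n$ and constants that depend on the fixed parameters.

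**Algorithm 1** Non-Local Pursuit

1. Input: $g$, $\sigma$, the patch side $w$, the number of columns $k$, and parameters $\rho,\delta$.
2. For every pixel $b$, set $T_b=\emptyset$ and $r_b=p_b$, and call $b$ active.
3. While some $b$ is active:
   - Run SEARCH (Lemma 2), with fresh randomness, on the active queries $r_b/G$ and the vectors $p_j/G$.
   - If it returns "none" for $b$, make $b$ inactive.
   - If it returns $j$ for $b$, add $j$ to $T_b$. Let $r_b$ be the component of $p_b$ orthogonal to $\{p_i:i\in T_b\}$.
4. Set $\lambda_b=\sigma^2/\|r_b\|^2$ and $\widehat\theta_b=p_b-\lambda_br_b$.
5. Output the image $\widehat f$ obtained by averaging the $q$ estimates of each pixel.

By Jensen's inequality,

$$\mathrm{MSE}(\widehat f)\le\frac1n\sum_b\|\widehat\theta_b-\theta_b\|^2.\tag{2}$$

We construct SEARCH in two steps.

### 2.1. Finding Rare Correlations

**Lemma 1.** *Fix $0<\gamma\le1/12$ and $0<\rho<1$, and let*

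$$\tau=\tau(\rho)=\rho\,(\rho^2/3)^{1/(3\gamma)}.$$

*Let $u_1,\dots,u_k,x_1,\dots,x_k$ have norm at most 1, with $k\le n$. Call $(i,j)$ visible if $|\langle u_i,x_j\rangle|\ge\tau$, and a target if $|\langle u_i,x_j\rangle|\ge\rho$. Suppose that each $i$ is in at most $k^{2\gamma}$ visible pairs. Then all targets can be listed in $\tilde O(qk^{2\omega/3+13\gamma})$ operations, with failure probability at most $n^{-5}$.*

*Proof.* We may assume that $k$ is large and, after padding with zero vectors, that $k=s^3$. We call $i$ a row and $j$ a column.

*Popular columns.* Compute all inner products in $\lceil100s\log n\rceil$ independent random rows. Mark each column that forms a visible pair with one of these rows, and compute all inner products in the marked columns. There are $\tilde O(sk^{2\gamma})$ marked columns, so this costs $\tilde O(qk^{4/3+2\gamma})$. A column with more than $k/(10s)$ visible pairs stays unmarked with probability at most $n^{-10}$.

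Now fix a target $(i,j)$ whose column has at most $k/(10s)$ visible pairs. We give a trial that finds it with probability at least $1/2$. Running $\lceil10\log_2n\rceil$ independent trials then finds all such targets.

*Amplification.* Let $t$ be the least integer with $(\rho/\tau)^t\ge s$. Since $3/\rho^2=(\rho/\tau)^{3\gamma}$, we have $(3/\rho^2)^t=O(k^\gamma)$. Put

$$d=\lceil sk^\gamma(3/\rho^2)^t\rceil=O(k^{1/3+2\gamma}).$$

Consider the random function $x\mapsto\prod_{l=1}^t\sqrt q\,\langle\epsilon_l,x\rangle$, where the $\epsilon_l$ are independent uniform sign vectors. Let $\phi(x),\psi(x)\in\mathbb R^d$ collect $2d$ independent copies of it. For every pair $(i',j')$ define

$$Q_{i'j'}=\frac{\phi(u_{i'})^T\phi(x_{j'})}d,\qquad Q'_{i'j'}=\frac{\psi(u_{i'})^T\psi(x_{j'})}d,\qquad M_{i'j'}=Q_{i'j'}Q'_{i'j'}.$$

The two factors of $M_{i'j'}$ are independent. Each has mean $\langle u_{i'},x_{j'}\rangle^t$. Since $\mathbb E[q^2\langle\epsilon,u\rangle^2\langle\epsilon,x\rangle^2]\le3$, each has variance at most $3^t/d\le\rho^{2t}/(sk^\gamma)$. By Chebyshev's inequality, the target satisfies

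$$|M_{ij}|\ge\rho^{2t}/4\tag{3}$$

with probability at least $1-8/s$. For a pair that is not visible, we use $\tau^{2t}\le\rho^{2t}/s^2$ and $k^\gamma\le s$ to get

$$\mathbb E M_{i'j'}^2\le(\tau^{2t}+3^t/d)^2\le\frac{4\rho^{4t}}{s^2k^{2\gamma}}.\tag{4}$$

*Grouping.* Split the rows at random into $s^2$ groups of size $s$, and independently do the same for the columns. Draw independent signs $\xi_{i'},\xi'_{j'}$. For each row group $I$ and column group $J$, form

$$S_{IJ}=\sum_{i'\in I,\,j'\in J}\xi_{i'}\xi'_{j'}M_{i'j'}.$$

Also form one variant of these sums for each binary digit of the row index or column index. In the variant, we negate the terms in which that digit is 1.

Let $I\times J$ be the cell containing the target. We count separately the visible pairs in its column, in its row, and elsewhere. The expected number of other visible pairs in the cell is at most

$$\frac k{10s}\cdot\frac sk+k^{2\gamma}\cdot\frac sk+k^{1+2\gamma}\cdot\frac{s^2}{k^2}=\frac1{10}+o(1).$$

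Condition on a grouping in which there are none. The products $\xi_{i'}\xi'_{j'}$ are orthonormal. By (4), the other pairs therefore contribute to each of the $O(\log k)$ sums a quantity with second moment at most $4\rho^{4t}k^{-2\gamma}$. With probability $1-O(k^{-2\gamma}\log k)$, all these contributions are smaller than $\rho^{2t}/4$ in absolute value.

If (3) also holds, each sum has the sign of its target term. Comparing the sign of each variant with that of $S_{IJ}$ then reveals the digits of $i$ and $j$. We decode one candidate from every cell in this way and test it exactly. The trial succeeds with probability at least $9/10-o(1)$.

*Cost.* The number $d^2S_{IJ}$ is the entrywise inner product of the $d\times d$ matrices

$$\sum_{i'\in I}\xi_{i'}\phi(u_{i'})\psi(u_{i'})^T\qquad\text{and}\qquad\sum_{j'\in J}\xi'_{j'}\phi(x_{j'})\psi(x_{j'})^T.$$

Each of these $2s^2$ matrices is a product of a $d\times s$ and an $s\times d$ matrix. All the $S_{IJ}$ then come from one product of an $s^2\times d^2$ and a $d^2\times s^2$ matrix. Since $s\le d$ and $2\le\omega+\gamma\le3$, the total for each variant is

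$$O(d^{2(\omega+\gamma)})=O(k^{2\omega/3+13\gamma}).$$

Evaluating $\phi$ and $\psi$ and testing the $s^4$ candidates costs $\tilde O(qk^{4/3+2\gamma})$. ∎

### 2.2. Making Correlations Rare by Sampling

The next lemma makes no assumption on the correlations. Define

$$\nu_k=10(n/k)\log n\quad\text{for }k<n,\qquad \nu_n=0.$$

**Lemma 2 (SEARCH).** *Fix $0<\rho<1$ and $\delta>0$. There is a constant $\tau_0>0$ with the following property. Suppose we are given $k\le n$, a vector $x_j$ for every pixel $j$, and a query $u_b$ for some pixels $b$, all of norm at most 1. With probability at least $1-n^{-3}$, in $\tilde O(qnk^{2\omega/3-1+\delta})$ operations, we can return for each query either*

- *an index $j\ne b$ with $|\langle u_b,x_j\rangle|\ge\tau_0$, or*
- *"none", in which case at most $\nu_k$ indices $j\ne b$ have $|\langle u_b,x_j\rangle|\ge\rho$.*

*Proof.* Let $H=\lceil\max\{12,13/\delta\}\rceil$ and $\gamma=1/H$. Put $\tau_H=\rho$ and $\tau_{\ell-1}=\tau(\tau_\ell)$, so that $\tau_0<\dots<\tau_H$. Order the pixels at random, and let $C_\ell$ consist of the first $\lceil k^{\ell\gamma}\rceil$ of them.

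At level $\ell=0,\dots,H$, we look for some $j\in C_\ell\setminus\{b\}$ with $|\langle u_b,x_j\rangle|\ge\tau_\ell$. A query that has one returns it and drops out. A query that survives every level returns "none".

A uniformly random subset that contains a fraction $\alpha$ of a ground set misses $e$ given elements with probability at most $(1-\alpha)^e$. Since $|C_H|=k$, the guarantee for "none" therefore fails with probability at most $n^{-10}$ per query, and it cannot fail when $k=n$.

It remains to implement the levels. If $k^\gamma<21\log n$, then $k$ is polylogarithmic and direct computation costs $\tilde O(qn)$. Level 0 is always done directly. Otherwise, let $\ell\ge1$ and

$$E_b=\{j\in C_\ell\setminus\{b\}:|\langle u_b,x_j\rangle|\ge\tau_{\ell-1}\}.$$

Given $C_\ell$, the set $C_{\ell-1}$ is a uniformly random subset containing a fraction at least $k^{-\gamma}/2$ of it. A query reaches level $\ell$ only if $C_{\ell-1}$ misses $E_b$. When $|E_b|>k^{2\gamma}-1$, this has probability at most $e^{-(k^\gamma-1)/2}\le n^{-10}$.

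Outside these events, each surviving query has correlation at least $\tau_{\ell-1}$ with at most $k^{2\gamma}$ members of $C_\ell$, counting $b$ itself. So Lemma 1 applies with threshold $\tau_\ell$ to batches of $k$ queries, after padding with zero vectors. There are at most $H\lceil n/k\rceil$ calls, which gives both the cost and the failure probability. ∎

## 3. ORACLE ANALYSIS

**Theorem 1.** *Fix $\sigma,\varepsilon,\delta>0$ and $B\ge1$. There are $\rho$ and $K$, depending only on these numbers, such that the following holds for all large $n$, all $f\in[-1,1]^n$, all $q\ge K\log n$ and all $1\le k\le n$. With probability at least $1-1/n$, Algorithm 1 stops after*

$$\tilde O\big(q\,n\,k^{2\omega/3-1+\delta}\big)$$

*operations, and for every pixel $b$ and every $c\in\mathbb R^n$ with $\sum_j|c_j|\le B$,*

$$\|\widehat\theta_b-\theta_b\|^2\le\Big\|\sum_jc_jp_j-\theta_b\Big\|^2+\varepsilon+4G^2\Big(\nu_k\sum_{j\ne b}c_j^2\Big)^{1/2}.\tag{5}$$

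**Remark 1.** The bound holds for all $c$ simultaneously, so the weights may depend on the clean image and on the noise. For $k=n$ the last term vanishes. For $k<n$ it is governed, up to a logarithm, by $(n/k)\sum_{j\ne b}c_j^2$. The same quantity bounds the variance of a $k$-column estimate of the sum.

### 3.1. Proof of Theorem 1

Choose $\rho=\min\{1/2,\ \varepsilon/(8G^2B)\}$. Take $\tau_0$ from Lemma 2 and put $T=\tau_0^{-2}$. We will next choose a small $\eta>0$, and finally $K$. Constants in $O(\eta)$ depend only on $\sigma$, $B$ and $T$.

*The noise.* If $K$ is large enough, then with probability at least $1-n^{-2}$,

$$|\langle\zeta_i,\theta_j\rangle|\le\eta\qquad\text{and}\qquad|\langle\zeta_i,\zeta_j\rangle-\sigma^2\mathbf 1_{i=j}|\le\eta\qquad\text{for all }i,j.\tag{6}$$

The first inner product is Gaussian with variance at most $\sigma^2/q$. The second is $z^TEz$, where $qE$ is a partial permutation matrix with $q$ ones. Thus $\|E\|_{\rm op}=\|E\|_F^2=1/q$ and $\mathrm{tr}\,E=\mathbf 1_{i=j}$, even when the patches overlap. The Hanson–Wright inequality [24] states that, for an absolute constant $c_0>0$,

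$$\Pr\big[|z^TEz-\sigma^2\mathrm{tr}\,E|>\eta\big]\le2\exp\Big(-c_0\min\Big\{\frac{\eta^2}{\sigma^4\|E\|_F^2},\frac\eta{\sigma^2\|E\|_{\rm op}}\Big\}\Big).$$

A union bound gives (6), which we assume from now on. For $\eta\le1/3$ it implies $\|p_j\|\le G$ for all $j$.

*The number of rounds.* Adding an index $j$ to $T_b$ lowers $\|r_b\|^2$ by at least $\langle r_b,p_j\rangle^2/\|p_j\|^2\ge\tau_0^2G^2$. Hence $|T_b|\le T$, and there are at most $T+1$ rounds. Each round costs one call to SEARCH and $O(qn)$ further operations. This gives the stated cost and probability.

*The coefficients.* Fix $b$, drop it from $r_b$ and $\lambda_b$, and write

$$r=p_b-y,\qquad y=\sum_{j\in T_b}\alpha_jp_j.$$

Take $\eta\le\sigma^2/(6T+6)$. For any $\beta$ with at most $T+1$ nonzero entries, (6) gives

$$\Big\|\sum_j\beta_jp_j\Big\|^2\ge\sigma^2\sum_j\beta_j^2-3\eta\Big(\sum_j|\beta_j|\Big)^2\ge\frac{\sigma^2}2\sum_j\beta_j^2.\tag{7}$$

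Applied to $r$, this yields $G^2\ge\|r\|^2\ge\frac{\sigma^2}2(1+\sum_j\alpha_j^2)$. Therefore $0<\lambda\le2$ and $\sum_j|\alpha_j|\le\sqrt{2T}\,G/\sigma$.

*Orthogonality.* The error is $e=\widehat\theta_b-\theta_b=\zeta_b-\lambda r$. Since $r\perp y$, we have $\lambda\langle r,p_b\rangle=\lambda\|r\|^2=\sigma^2$. By (6) and $b\notin T_b$,

$$\langle e,p_b\rangle=\langle\zeta_b,p_b\rangle-\sigma^2=O(\eta),\qquad\langle e,y\rangle=\langle\zeta_b,y\rangle=O(\eta).$$

As $\widehat\theta_b=(1-\lambda)p_b+\lambda y$, we obtain the first of the following bounds. The second follows directly from (6).

$$\langle e,\widehat\theta_b\rangle=O(\eta),\qquad|\langle e,p_j\rangle|\le2\eta+2|\langle r,p_j\rangle|\quad(j\ne b).\tag{8}$$

SEARCH returned "none" for the final residual. So $|\langle r,p_j\rangle|<\rho G^2$ for all $j\ne b$, with at most $\nu_k$ exceptions, and each exception has $|\langle r,p_j\rangle|\le G^2$. For $v=\sum_jc_jp_j$, the Cauchy–Schwarz inequality on the exceptions gives

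$$|\langle e,v\rangle|\le O(\eta)+2\rho G^2B+2G^2\Big(\nu_k\sum_{j\ne b}c_j^2\Big)^{1/2}.$$

Finally,

$$\|v-\theta_b\|^2=\|e+(v-\widehat\theta_b)\|^2\ge\|e\|^2+2\langle e,v\rangle-2\langle e,\widehat\theta_b\rangle.$$

Since $4\rho G^2B\le\varepsilon/2$, a small enough $\eta$ gives (5). ∎

### 3.2. Comparison with Whole-Image Filters

For an $n\times n$ matrix $A$, let

$$\kappa(A)=\max_b\sum_s\max_{a\in\square}|A_{b+a,\,b+a+s}-A_{b,\,b+s}|.$$

This measures how much the weight given to each offset $s$ varies across one patch.

**Corollary 1.** *In Theorem 1, take $k=n$ and $w=\lceil\sqrt{K\log n}\rceil$. With probability at least $1-1/n$, the algorithm uses $\tilde O(n^{2\omega/3+\delta})$ operations, and every matrix $A$ whose rows have $\ell^1$ norm at most $B$ satisfies*

$$\mathrm{MSE}(\widehat f)\le\mathrm{MSE}(Ag)+\varepsilon+2G(BG+1)\,\kappa(A).$$

*Proof.* Let $v_b=\sum_jA_{bj}p_j$, and let $v'_b$ be the patch of $Ag$ at $b$. The triangle inequality over the offsets gives $\|v_b-v'_b\|\le G\kappa(A)$. Also $\|v_b-\theta_b\|\le BG+1$. Hence

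$$\|v_b-\theta_b\|^2\le\|v'_b-\theta_b\|^2+2G(BG+1)\kappa(A).$$

Apply (5), average over $b$, and use (2). ∎

**Example 1 (all patchwise filters).** A patchwise filter of side $V\ge w$ replaces the $V\times V$ patch at each pixel $u$ by a combination of all noisy $V\times V$ patches, and then averages the overlaps. Let its weights satisfy $\sum_j|c_{uj}|\le B$. Then $A_{i,i+s}=V^{-2}\sum_uc_{u,u+s}$, where $u$ ranges over the patches covering $i$.

At most $(V+w)^2-(V-w)^2=4Vw$ of these patches cover part, but not all, of $b+\square$. So $\kappa(A)\le4Bw/V$. One run of Algorithm 1 is therefore within $2\varepsilon$ of every such filter with $V^2\ge K'\log n$, for a suitable constant $K'$. This covers every nonnegative kernel and bandwidth under row normalization, column-then-row normalization or full Sinkhorn balancing, as well as weights computed from $f$.

**Example 2 (the pixelwise filters of [2]).** Let (1) use the mean squared difference over $V\times V$ patches, with $V\ge w$. Shift two patches by the same $a\in\square$. The pixels gained can be covered by at most $4V/w$ squares of side $w$, and so can the pixels lost. Each square contributes at most $4qG^2/V^2$ to the squared distance. Hence

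$$e^{-\vartheta}\le W_{i+a,j+a}/W_{ij}\le e^{\vartheta},\qquad\vartheta=16G^2w/(Vh^2).$$

Each row or column normalization at most doubles this exponent. Both NLM and its column-normalized version thus have $\kappa\le e^{4\vartheta}-1$. Algorithm 1 is within $2\varepsilon$ of both whenever $Vh^2/w$ exceeds a constant.

## 4. DISCUSSIONS

### 4.1. Nonlinear Block Matching

Methods such as BM3D [25] collect similar patches and process them nonlinearly. The lists $T_b$ let us compete with an oracle of this kind.

Fix an integer $m$, a finite window $\Omega\subset\mathbb Z^2$ and a constant $\Lambda$. A *rule* is a map $\Psi:\mathbb R^{m|\Omega|}\to[-1,1]$ that is $\Lambda$-Lipschitz for the maximum norm. Given positions $J=(j_1,\dots,j_m)$, it produces the patch

$$v(\Psi,J)_a=\Psi\big((g_{j_l+a+u})_{l\le m,\ u\in\Omega}\big),\qquad a\in\square.$$

**Theorem 2.** *In Theorem 1 take $k=n$, and let $K$ depend also on $m,\Omega,\Lambda$. A second stage with $O(qn)$ operations produces estimates $\widetilde\theta_b$ such that, with probability at least $1-2/n$, for all $b$, all rules $\Psi$ and all $J$,*

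$$\|\widetilde\theta_b-\theta_b\|^2\le\max\Big\{\|v(\Psi,J)-\theta_b\|^2,\ \max_l\|\theta_{j_l}-\theta_b\|^2\Big\}+2\varepsilon.$$

*On the same event, $\|\widetilde\theta_b-\theta_b\|^2\le\|\widehat\theta_b-\theta_b\|^2+\varepsilon$.*

*Proof.* We keep the notation of Section 3.1 and decrease $\eta$ as needed.

*The lists miss no useful match.* Let $j\notin T_b\cup\{b\}$. Then (6) gives $\langle e,\zeta_j\rangle=O(\eta)$. By (8),

$$\begin{aligned}\|e\|^2&=\langle e,\widehat\theta_b\rangle-\langle e,p_j\rangle+\langle e,\zeta_j\rangle+\langle e,\theta_j-\theta_b\rangle\\&\le O(\eta)+2\rho G^2+\tfrac12\|e\|^2+\tfrac12\|\theta_j-\theta_b\|^2.\end{aligned}$$

Therefore

$$\|\widehat\theta_b-\theta_b\|^2\le\|\theta_j-\theta_b\|^2+\varepsilon\qquad\text{for all }j\notin T_b\cup\{b\}.\tag{9}$$

*A finite set of rules.* Let $\eta'=\varepsilon/12$, and choose $R$ with $\Pr[|z_i|>R-1]\le\eta'/(2m|\Omega|)$. For large $K$, Hoeffding's inequality shows that, with probability at least $1-n^{-2}$, no patch has more than a fraction $\eta'/(m|\Omega|)$ of its entries outside $[-R,R]$.

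Choose a finite set $\mathcal N$ of piecewise linear rules that approximates every rule within $\eta'$ on $[-R,R]^{m|\Omega|}$. One may take the clipped functions $x\mapsto\min_y(c_y+\Lambda\|x-y\|_\infty)$, with $y$ and $c_y$ on fine grids. Replacing $\Psi$ by its approximation changes $v(\Psi,J)$ by at most $3\eta'$ in mean absolute value. So it changes the squared error by at most $12\eta'=\varepsilon$.

*Selection.* The candidates for $b$ are $\widehat\theta_b$ and all $v(\Psi,J)$ with $\Psi\in\mathcal N$ and $J\in(T_b\cup\{b\})^m$. Their number is bounded. We give $\widehat\theta_b$ the score $\sigma^2(1-\lambda_b)$, since

$$\|e\|^2=\|\zeta_b\|^2-2\lambda\langle\zeta_b,r\rangle+\lambda^2\|r\|^2=\sigma^2(1-\lambda)+O(\eta).$$

We score every other candidate $v$ by Stein's estimate [26],

$$\|v-p_b\|^2-\sigma^2+\frac{2\sigma^2}q\sum_{a\in\square}\frac{\partial v_a}{\partial g_{b+a}}.$$

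By (6), its true error minus its score is $\frac2q\sum_aY_a+O(\eta)$, where

$$Y_a=z_{b+a}v_a-\sigma^2\,\partial v_a/\partial g_{b+a}.$$

For fixed $b,\Psi,J$, Gaussian integration by parts gives $\mathbb EY_a=0$, and $|Y_a|\le|z_{b+a}|+\sigma^2\Lambda$. Each $Y_a$ depends only on the noise in $a+F$, for a fixed set $F$ of at most $m|\Omega|+1$ pixels. We can therefore split $\square$ into $|F|^2$ classes, within each of which the $Y_a$ are independent. The sub-Gaussian tail bound in each class gives $|\sum_aY_a|\le\eta q$, except with probability exponentially small in $q$.

A union bound over all $n^{m+1}|\mathcal N|$ choices of $(b,\Psi,J)$ makes every score accurate to $\varepsilon/4$, for small $\eta$ and large $K$. Let $\widetilde\theta_b$ be the candidate with the lowest score. Its error is within $\varepsilon/2$ of that of the best candidate.

If every $j_l$ lies in $T_b\cup\{b\}$, compare it with the candidate that approximates $v(\Psi,J)$. Otherwise, compare it with $\widehat\theta_b$ and use (9). ∎

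Now let $X$ be a stationary random field on $\mathbb Z^2$ with values in $[-1,1]$. Cut the image into $V\times V$ tiles, and group the tiles into classes in any fixed way. For each class, draw an independent sample of $X$ on a $V\times V$ square and copy it to all tiles of the class. Let MMSE be the Bayes risk of an estimator that knows both the law of $X$ and the classes.

**Corollary 2.** *Suppose that $V^2/\log n\to\infty$. Let $m,\Omega,\Lambda$ be large enough, depending on $X,\sigma,\varepsilon$, and let $w=\lceil\sqrt{K\log n}\rceil$. Clip the $\widetilde\theta_b$ to $[-1,1]$ and average them into an image $\widetilde f$, returning zero if the time bound is exceeded. Then, uniformly over the grouping,*

$$\mathbb E\,\mathrm{MSE}(\widetilde f)\le\mathrm{MMSE}+4\varepsilon+o(1).$$

*Proof.* Let $\mu_t$ be the Bayes risk for $X_0$ when the whole field is observed in noise of variance $\sigma^2/t$. For a class of $t$ tiles, the average of its noisy tiles is a sufficient statistic. Observing the rest of the field can only help, so each pixel in the class has Bayes risk at least $\mu_t$.

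Fix $m\ge\sigma^2/\varepsilon$. By martingale convergence and the density of Lipschitz functions in $L^2$, for each $t\le m$ some Lipschitz function of a finite window has risk at most $\mu_t+\varepsilon$. Clipped and applied to the average of $t$ copies, it is a rule once $\Omega$ and $\Lambda$ are large. For $t>m$ we use $m$ copies, with risk at most $\sigma^2/m+\varepsilon\le2\varepsilon$.

Apply Theorem 2, with exact copies as the matches, to each patch that lies inside one tile together with its windows. The other patches form a fraction $O(w/V)$ of the total. They and the failure event contribute $o(1)$. ∎

### 4.2. Limits

*Classical weights.* Apply (1) to the patches $p_j$ of Theorem 1. By (7), all squared distances between distinct patches lie in $[\sigma^2,4G^2]$. For every $h$, each off-diagonal entry of $D^{-1}W$ is then at most

$$\min\{e^{-\sigma^2/h^2},\ e^{4G^2/h^2}/n\}\le n^{-\sigma^2/(\sigma^2+4G^2)}.$$

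No bandwidth gives a lone twin a constant weight.

*Patch size.* Let $f$ have independent uniform $\pm1$ pixels, and let $q\le\frac12\log_2n$. With high probability, each of the at most $\sqrt n$ possible patterns occurs in at least $n^{1/3}$ disjoint patches. An oracle that averages them has error $o(1)$, while no estimator beats the scalar Bayes risk. The order $\log n$ in Theorem 1 is therefore necessary.

*The exponent.* In the *light bulb problem* we are given $N$ uniform sign vectors. They are independent, except for one pair whose corresponding coordinates have correlation $\varrho$, and the task is to find that pair. To our knowledge, $2\omega/3$ is the best published exponent that holds for every fixed $\varrho>0$ [11, 12].

**Theorem 3.** *Let $\beta\ge1$. Suppose that for all $\sigma,\varepsilon>0$ there are a constant $K$ and an $\tilde O(n^\beta)$-time denoiser with this property: for every $f\in[-1,1]^n$, with probability at least $1-1/n$, its MSE is at most $\varepsilon$ above that of every patchwise filter with $B=1$ and $V^2\ge K\log n$. Then, for every fixed $\varrho\in(0,1)$ and a large enough constant $C$, the light bulb problem in dimension $C\log N$ can be solved with probability $0.9$ in time $\tilde O(N^\beta)$.*

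*Proof.* Put $t=\varrho^2/60$, $\sigma^2=1/t$ and $\varepsilon=t^2$. Let $V=\lceil\sqrt{2K\log N}\rceil$. We use square tiles of side $V'\ge8V$, where $V'^2$ is a large multiple of $\log N$.

Take $V'^2$ coordinates of each input vector as a tile. Add $N$ new independent pairs of tiles with correlation $\varrho$. Then add independent uniform tiles until there are $(2\lceil\sqrt N\rceil)^2$ in all. Arrange them in random order as an image $f$, so that $n=O(N\log N)$. Add noise, run the denoiser, and clip its output to $[-1,1]$.

The Bayes risk of an isolated $\pm1$ pixel is

$$\mu=1-\mathbb E\tanh^2(tg_i)\ge1-t-t^2.$$

Consider the patchwise filter of side $V$ that gives each patch the weight $t$ on itself. If the patch lies inside a paired tile, it also gives the weight $\varrho t$ to its partner. The output at pixel $i$ is $tg_i+\chi\varrho t\,g_{i'}$, where $i'$ is the partner pixel and $0\le\chi\le1$, with $\chi=0$ on unpaired tiles. Expanding the square bounds its expected error by

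$$1-t-\varrho^2t(2\chi-\chi^2)+4t^2.$$

For large $N$, at least a third of the tiles are paired, and $\chi=1$ on at least half of each paired tile. So this filter has expected MSE at most $\mu-\varrho^2t/6+5t^2=\mu-5\varepsilon$. By the law of large numbers and the hypothesis, the denoiser has MSE at most $\mu-3\varepsilon$ with probability $1-o(1)$.

Call a tile *suspicious* if the denoiser's error on it is at most $\mu-\varepsilon$. We can test this because we know $f$. Errors are nonnegative and $\mu\le1$, so at least a fraction $2\varepsilon$ of the tiles is suspicious.

Now condition on $g$, the arrangement and the denoiser's randomness. The clean pixels of an unpaired tile are independent with variances $1-\tanh^2(tg_i)$, and the output is fixed. Apply Hoeffding's inequality once to these pixels and once to the average of the variances. The tile is suspicious with probability at most $2e^{-c_1\varepsilon^2V'^2}\le N^{-2}$, for an absolute constant $c_1>0$. With probability $1-o(1)$, every suspicious tile is therefore paired.

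The $N+1$ pairs are exchangeable, so the planted pair contains a suspicious tile with probability at least $\varepsilon$. Take a suspicious input vector, if there is one, and compare it with all other input vectors. With high probability its largest inner product is with its partner. Repeating the procedure on $O(1/\varepsilon)$ disjoint sets of coordinates raises the success probability to $0.9$. ∎

## 5. CONCLUSION

Random columns can remove the common part of every patch, after which matrix multiplication finds the rare matches. For bounded images in Gaussian noise and patches of at least $K\log n$ pixels, this matches the best $\ell^1$-bounded non-local weights up to a fixed additive error. The running time has an exponent arbitrarily close to $2\omega/3$, whatever the fixed noise level.

These results are asymptotic. The constant $K$ is far too large for the $5\times5$ patches used in [2], we report no experiments, and we do not explain the gain from column normalization at that size. Theorem 3 is a reduction, and gives no unconditional lower bound. Whether near-linear time is possible remains open.

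## 6. REFERENCES

[1] A. Buades, B. Coll, and J.-M. Morel, "A review of image denoising algorithms, with a new one," *Multiscale Model. Simul.*, vol. 4, 2005.

[2] S. H. Chan, T. Zickler, and Y. M. Lu, "Fast non-local filtering by random sampling: It works, especially for large images," in *ICASSP*, 2013.

[3] P. Milanfar, "Symmetrizing smoothing filters," *SIAM J. Imaging Sci.*, vol. 6, 2013.

[4] S. H. Chan, T. Zickler, and Y. M. Lu, "Understanding symmetric smoothing filters: A Gaussian mixture model perspective," *IEEE Trans. Image Process.*, vol. 26, 2017.

[5] S. H. Chan, T. Zickler, and Y. M. Lu, "Monte Carlo non-local means: Random sampling for large-scale image filtering," *IEEE Trans. Image Process.*, vol. 23, 2014.

[6] M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis, "Kernel density estimation through density constrained near neighbor search," in *FOCS*, 2020.

[7] M. Dubiner, "Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

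[8] J. Alman, T. M. Chan, and R. Williams, "Polynomial representations of threshold functions and algorithmic applications," in *FOCS*, 2016.

[9] A. Rubinstein, "Hardness of approximate nearest neighbor search," in *STOC*, 2018.

[10] G. Valiant, "Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem," *J. ACM*, vol. 62, 2015.

[11] M. Karppa, P. Kaski, and J. Kohonen, "A faster subquadratic algorithm for finding outlier correlations," *ACM Trans. Algorithms*, vol. 14, 2018.

[12] J. Alman, "An illuminating algorithm for the light bulb problem," in *SOSA*, 2019.

[13] R. Pagh, "Compressed matrix multiplication," *ACM Trans. Comput. Theory*, vol. 5, 2013.

[14] T. D. Ahle, R. Pagh, I. Razenshteyn, and F. Silvestri, "On the complexity of inner product similarity join," in *PODS*, 2016.

[15] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, vol. 36, 2008.

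[16] A. T. Kalai, Y. Mansour, and E. Verbin, "On agnostic boosting and parity learning," in *STOC*, 2008.

[17] Z. Xu, Z. Song, and A. Shrivastava, "Breaking the linear iteration cost barrier for some well-known conditional gradient methods using MaxIP data-structures," in *NeurIPS*, 2021.

[18] E. Arias-Castro, J. Salmon, and R. Willett, "Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods," *SIAM J. Imaging Sci.*, vol. 5, 2012.

[19] J. Salmon and E. Le Pennec, "NL-means and aggregation procedures," in *ICIP*, 2009.

[20] S. Herbreteau and C. Kervrann, "Towards a unified view of unsupervised non-local methods for image denoising: The NL-Ridge approach," in *ICIP*, 2022.

[21] K. Sivaramakrishnan and T. Weissman, "Universal denoising of discrete-time continuous-amplitude signals," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[22] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, "More asymmetry yields faster matrix multiplication," in *SODA*, 2025.

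[23] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, 2026.

[24] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[25] K. Dabov, A. Foi, V. Katkovnik, and K. Egiazarian, "Image denoising by sparse 3-D transform-domain collaborative filtering," *IEEE Trans. Image Process.*, vol. 16, 2007.

[26] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.
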